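# Finite-Sample Causal Discovery at the Cost of Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

When each experiment returns one sample, the cost of learning a causal graph depends on the strengths of its edges. We determine this cost, up to logarithmic factors, for every linear Gaussian observational distribution under single-node shift interventions. The cost of *verifying* a DAG $G$ is a sum $V(G)$ of inverse squared partial correlations of covered edges. We prove that the minimax cost of *discovery* is the largest such sum, $V^*$, in the Markov equivalence class. Our algorithm is anytime valid and runs in polynomial time. It uses $O(V(G^*)\log(1/\alpha))+\tilde O(V^*)$ samples in expectation, where $G^*$ is the true graph and $\alpha$ is the error rate. The first term is optimal for every DAG, and the second is optimal for every distribution. We assume no minimal causal effect and no degree bound, and the condition number enters only through its logarithm. We also show that $V^*$ cannot be replaced by $V(G^*)$, even on trees. When the undirected components are complete, it can be replaced up to an additive term that does not depend on the edge strengths.

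## 1. Introduction

Observational data identify a causal DAG only up to Markov equivalence, and the experiments that settle the remaining edges are expensive. With infinitely many samples per experiment, their number is well understood through *verification*, the task of confirming a graph that has been guessed correctly. Discovery needs at most $O(\log n)$ times as many interventions as verification (Choo et al., 2022).

Yan et al. (2024) study the setting in which a soft intervention returns a single sample. Some edges are then far more costly to orient than others. They give anytime-valid tests for the "update step" of a discovery algorithm and a query rule for verifying a known graph. They propose verification as a route to discovery, and leave open the "query step" for an unknown graph. A solution should have two properties.

1. **Sensitivity to Every Edge Strength:** One weak edge should not raise the price of all the others. The guarantee should also survive path cancellation, since strong faithfulness often fails (Uhler et al., 2013).

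2. **Optimality at Fixed Confidence:** The instance-dependent optimality guarantees of Elahi et al. (2024) and Xu & Zhang (2026) concern the limit $\alpha\to0$. In that limit the cost of finding the graph is negligible beside the cost of confirming it. At ordinary error rates it need not be.

The obvious plan is to run an infinite-sample algorithm and repeat each intervention until the parents of its target are clear. This fails on three nodes. Take independent standard Gaussians $Z_1,Z_2,Z_3$ and let
$$X_1=Z_1,\qquad X_2=Z_1+\eta Z_2,\qquad X_3=Z_1+Z_2+Z_3.$$
As $\eta\to0$, all partial correlations stay away from zero, and every causal order can be verified with $O(1)$ samples. Yet shifts of node 3 need $\Omega(\eta^{-2})$ samples to separate the orders $(1,3,2)$ and $(2,3,1)$.

Our key observation is that an expensive search exposes a graph that is expensive to verify. Suppose many pairs of nodes remain hard to order. We can then rearrange the causal order so that a constant fraction of the nodes involved lie on weak covered edges *of a single DAG*. Rearranging changes the partial correlations, but a determinant identity shows that the total change is small.

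**Our Contributions:** In Section 3, we identify the cost of verification. In Section 4, we show how to split a graph at a clique while spending little more than its worst-case verification cost. In Section 5, we deduce our main result, Theorem 2.3. Finally, in Section 6, we study when the true graph alone can serve as the benchmark.

## 2. Problem Setup

The true DAG $G^*$ has $n\ge2$ nodes and equations
$$X_v=\sum_{u\in \mathrm{pa}(v)}\beta_{uv}X_u+\sigma_v\xi_v,$$
where the $\xi_v$ are independent standard Gaussians. The learner knows the observational covariance $\Sigma\succ0$ and the essential graph, which has at least one undirected edge. Let $\mathcal G$ be the Markov equivalence class. By regression on parents, each $G\in\mathcal G$ defines a model of this form with covariance $\Sigma$.

An experiment at $v$ replaces $\xi_v$ by $\xi_v+a_v$ and returns one sample of $X$. The sizes $a_v\ge\gamma$ may be unknown, while $\gamma\in(0,1]$ is known. Adding a fixed value $\nu>0$ to an equation whose noise variance is at most $\sigma^2$ is covered by $\gamma=\min\{1,\nu/\sigma\}$.

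**Definition 2.1.** An algorithm is *$\alpha$-correct* if, for every $G^*\in\mathcal G$ and all shift sizes, it stops after an almost surely finite number $\tau$ of samples and returns $G^*$ with probability at least $1-\alpha$. We take $\alpha\le1/4$.

Reporting the essential graph before time $\tau$ and the answer afterwards gives an anytime-valid partially oriented graph in the sense of Yan et al. (2024).

**Geometry:** Let $x_v$ be column $v$ of $\Sigma^{1/2}$, and let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}\{x_s:s\in S\}$. Write $S+u$ for $S\cup\{u\}$, and define
$$\sigma_{v|S}=\|x_v-\Pi_Sx_v\|,\qquad y_{v|S}=\frac{x_v-\Pi_Sx_v}{\sigma_{v|S}},\qquad \rho(u,v|S)=\langle y_{u|S},y_{v|S}\rangle .$$
The last quantity is the partial correlation. The vectors $q_v=y_{v|\mathrm{pa}(v)}$ are orthonormal, and $\xi_v=\langle q_v,\Sigma^{-1/2}X\rangle$. We multiply every sample by $\Sigma^{-1/2}$, so an experiment at $v$ returns a draw from $N(a_vq_v,I)$. We will use three elementary facts:
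$$\langle q_u,x_v\rangle=0\quad\text{unless $u=v$ or $u$ is an ancestor of $v$},\tag{1}$$
$$\langle q_v,y_{v|S}\rangle=\sigma_{v|\mathrm{pa}(v)}/\sigma_{v|S}\quad\text{for }S\subseteq\mathrm{pa}(v),\tag{2}$$
$$y_{v|S+u}=\frac{y_{v|S}-\rho\,y_{u|S}}{\sqrt{1-\rho^2}},\qquad \sigma^2_{v|S+u}=(1-\rho^2)\sigma^2_{v|S},\qquad\text{where }\rho=\rho(u,v|S).\tag{3}$$

An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)+u$. Each node has at most one incoming covered edge.

**Definition 2.2** (Verification cost)**.** With an empty maximum equal to zero, let
$$V(G)=\sum_u\ \max_{v:\ u\to v\text{ covered in }G}\rho(u,v|\mathrm{pa}_G(u))^{-2},\qquad V^*=\max_{G\in\mathcal G}V(G).$$

We assume only that $V^*<\infty$. Otherwise two members of $\mathcal G$ cannot be distinguished by any experiment.

Let $\omega$ be the size of the largest undirected clique of the essential graph. Let $\kappa=\max_v\Sigma_{vv}(\Sigma^{-1})_{vv}$, which is at most the condition number of $\Sigma$. Put
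$$\ell=\log(n\log_2 (2V^*)),\qquad R=\min\{V^*\log(e\kappa),\ V^*+n\omega\}.$$
All implied constants are absolute.

**Theorem 2.3** (Discovery at the cost of verification)**.** *There is an $\alpha$-correct algorithm that, for every $\Sigma$ and every $G^*\in\mathcal G$, satisfies*
$$\mathbb E[\tau]=O\Big(\gamma^{-2}\big(V(G^*)\log(1/\alpha)+R\,\ell^3\big)\Big).$$
*It uses a number of real arithmetic operations polynomial in $n$ and $\tau$. Conversely, when all $a_v=\gamma$, every $\alpha$-correct algorithm satisfies, for every $G^*\in\mathcal G$,*
$$\mathbb E[\tau]\ge \frac{V(G^*)\log(1/\alpha)}{6\gamma^2}.$$

Thus, for each $\Sigma$, the minimax sample complexity is $\gamma^{-2}V^*\log(1/\alpha)$ up to a factor $O(\ell^3\log(e\kappa))$. The factor is constant once $\log(1/\alpha)\ge\ell^3\log(e\kappa)$. Earlier work, and the ideas we take from it, are discussed in Appendix A.

## 3. Testing a candidate graph

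### 3.1. Lower bound

Reversing a covered edge changes the experiments at its two endpoints and no others. This gives the lower bound in Theorem 2.3.

**Proposition 3.1.** *Let all $a_v=\gamma$ and fix $G\in\mathcal G$. A procedure that decides whether $G^*=G$ with error at most $\alpha$ uses at least $V(G)\log(1/\alpha)/(6\gamma^2)$ samples in expectation when $G^*=G$.*

### 3.2. A matching test

Let $u\to v$ be covered in a candidate $G\in\mathcal G$, with $S=\mathrm{pa}_G(u)$ and $\rho=\rho(u,v|S)$. Project samples from node $u$ onto $\mathrm{sign}(\rho)\,y_{v|S}$. The results are Gaussian with variance one. If $G=G^*$, their mean is at least $\gamma|\rho|$.

**Lemma 3.2.** *If $G\ne G^*$, this mean is zero for at least one covered edge of $G$.*

The test $\mathrm{Verify}(G,\beta)$ runs stages $h=h_0,2h_0,4h_0,\dots$, where $h_0=\log(16n)$. Stage $h$ draws $\lceil8hc_u/\gamma^2\rceil$ fresh samples at each node $u$, where $c_u$ is the term of $u$ in $V(G)$. The test rejects if some covered edge has projected average below $\gamma|\rho|/2$. It accepts on passing a stage with $h\ge\log(1/\beta)$.

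**Proposition 3.3.** *If $G=G^*$, the test accepts with probability at least $7/8$ and uses $O(\gamma^{-2}V(G)\log(n/\beta))$ samples. If $G\ne G^*$, it accepts with probability at most $\beta$ and uses $O(\gamma^{-2}V(G)\log n)$ samples in expectation.*

It remains to find a good candidate with constant probability. Proofs for this section are in Appendix B.

## 4. Splitting a graph at a clique

### 4.1. Parts and their budgets

We maintain an ordered partition of the nodes, with each part inside one undirected component of the essential graph. A DAG *respects* the partition if all edges between parts point forward. The partition is *stable* if every part is connected and every node is adjacent to all or none of each later part.

Let $S_U$ be the set of neighbours of a part $U$ in earlier parts. When working in $U$ we condition on $S_U$: we replace each $x_u$ by $x_u-\Pi_{S_U}x_u$ and omit $S_U$ from parent sets. If $G^*$ respects a stable partition, this leaves $q_u$ unchanged.

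An orientation is *moral* if it is acyclic and has no v-structure. Let $V^*(U)$ be the largest value of $V$ over moral orientations of $U$, computed after this conditioning.

**Lemma 4.1** (Budgets add)**.** *A partition can be refined in polynomial time to a stable one, which is respected by every member of $\mathcal G$ that respected the original.*

*Suppose a stable partition is respected by some member of $\mathcal G$. Then its parts are chordal, and any moral orientations of the parts, together with forward edges between parts, form a member of $\mathcal G$. In particular, $\sum_UV^*(U)\le V^*$.*

Fix such a partition, a part $U$ with at least two nodes, and a maximal clique $M$ of $U$. Let $k=|M|$ and let $\omega_U$ be the clique number of $U$. A *branch* is a connected component $C$ of $U\setminus M$. Its neighbourhood in $U$ is written $N(C)\subseteq M$.

**Lemma 4.2** (What the budget covers)**.** *Order $M$ arbitrarily as $v_1,\dots,v_k$, and let $A_i=\{v_1,\dots,v_{i-1}\}$.*

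*(a) $\sum_{i<k}\rho(v_i,v_{i+1}|A_i)^{-2}\le V^*(U)$.*

*(b) For some set of indices $i$, let $j_i$ be adjacent to all of $A_i+v_i$ and lie in a branch with neighbourhood $A_i+v_i$. Then $\sum_i\rho(v_i,j_i|A_i)^{-2}\le V^*(U)$.*

*(c) $\omega_U^2\le4V^*(U)\log\kappa$.*

### 4.2. Parents outside the clique

In this subsection and the next, $G^*$ respects the partition. It orders $M$ totally, and an *initial segment* refers to this order. A branch is *upstream* if it contains a parent of a node of $M$.

**Lemma 4.3.** *The upstream branches can be numbered $C_1,\dots,C_g$ so that the sets $N_j=N(C_j)$ are initial segments with*
$$\emptyset=N_0\subsetneq N_1\subsetneq\dots\subsetneq N_g\subsetneq N_{g+1}=M.$$
*For $j\le g$, nodes of $N_j\setminus N_{j-1}$ have parents only in $M\cup C_j$. The last node of $N_j$ has a parent in $C_j$, and that parent is adjacent to all of $N_j$. Nodes of $M\setminus N_g$ have parents only in $M$.*

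Our goal is to find the upstream branches. This requires information about the order of $M$, whose signals are disturbed by those same branches.

For $u\in M$, let $o_u=q_u-\Pi_Mq_u$. Call a branch $C$ *heavy* if the sum of $\|o_u\|^2$ over nodes $u\in M$ with a parent in $C$ exceeds $1/2$. Heavy branches will be cheap to detect. Any other branch disturbs a signal inside $M$ by no more than it reveals outside $M$.

**Lemma 4.4.** *Let $A$ be an initial segment and $v$ the first node of $M\setminus A$. If $v$ has no parent in a heavy branch, then*
$$\|(\Pi_M-\Pi_{A+v})q_v\|\le\|o_v\|.$$

### 4.3. Construction of the test statistics

Let $t$ be a power of two. A *reading of $u$ at level $t$* is the average of
$$m(t)=\lceil c_1\gamma^{-2}\,t\log(n\log_2(2t))\rceil$$
fresh samples at $u$, divided by $\gamma$. Here $c_1$ is a large constant. A reading has the form $Y=b_uq_u+\zeta$, where $b_u=a_u/\gamma\ge1$ and $\zeta\sim N(0,s^2I)$ with $s^2=1/(\gamma^2m(t))$.

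For a projection $\Pi$, put $D_\Pi(Y)=\|\Pi Y\|^2-s^2\,\mathrm{rank}(\Pi)$. Put $\theta_t=\sqrt{\omega_U}/t$. The reading is *accurate* if
$$\big|D_\Pi(Y)-b_u^2\|\Pi q_u\|^2\big|\le\tfrac14b_u^2\|\Pi q_u\|^2+\tfrac14\theta_t,\qquad|\langle\zeta,y\rangle|\le t^{-1/2}\tag{4}$$
for all of the following projections and vectors:

- $\Pi_{K\cup M}-\Pi_M$ for maximal cliques $K\neq M$ of $U$, and $y_{j|M}$ for $j\in U\setminus M$;
- $\Pi_M-\Pi_{A+u}$ and $y_{w|A}$ for initial segments $A$ and $w\in M\setminus A$.

We use three tests.

**Flagging:** A reading *flags* the branch containing $K\setminus M$ if $D_\Pi(Y)>\theta_t$ for $\Pi=\Pi_{K\cup M}-\Pi_M$.

**Fitness:** A node $u\in M\setminus A$ with a reading of level $t\ge36\omega_U$ is *fit at $A$* if that reading flags no branch and $D_\Pi(Y)\le3\theta_t$ for $\Pi=\Pi_M-\Pi_{A+u}$.

**Comparison:** Let $u,w$ be fit at $A$, with readings $Y_u,Y_w$ of levels $t_u\ge t_w$. They are *comparable* if $|\rho(u,w|A)|\ge4t_u^{-1/2}$. In that case $u$ wins if $|\langle Y_u,y_{w|A}\rangle|>t_u^{-1/2}$, and $w$ wins otherwise.

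Comparability depends on the larger level only. One well-sampled node can therefore be compared with many others.

**Lemma 4.5.** *Suppose the readings are accurate and $A$ is an initial segment.*

*(a) A reading of $u$ flags only a branch that contains a parent of $u$. If it flags nothing, then $b_u^2\|o_u\|^2\le\frac53\theta_t$.*

*(b) If $u$ is fit at $A$ with level $t$, then $1-\sigma^2_{u|\mathrm{pa}(u)}/\sigma^2_{u|A}\le6\theta_t\le t^{-1/2}$.*

*(c) The first node of $M\setminus A$ is fit if it has no parent in a heavy branch and its reading, of level at least $36\omega_U$, flags nothing.*

*(d) Of two comparable nodes, the earlier one wins.*

### 4.4. Conversion of hard comparisons into a hard graph

Comparisons can fail at many different sets $A$. To charge them to $V^*(U)$, we must realize them in one ordering.

Take an ordering $v_1,v_2,\dots$ with prefixes $A_i=\{v_1,\dots,v_{i-1}\}$. Let $W$ be a set of nodes, where each $w\in W$ carries an index $i(w)$ and comes after $v_{i(w)}$. Build a new ordering by doing the following for $i=1,2,\dots$

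1. Pair up the nodes $w$ with $i(w)=i$. If one is left over, pair it with $v_i$, unless $v_i$ is already paired.
2. List these pairs, keeping partners consecutive. Then list $v_i$ if it is unpaired.

The *score* is the sum over pairs $(u,w)$ of $\rho(u,w|S)^{-2}$, where $S$ is the set listed before the pair. It depends on the original ordering only up to position $\max_wi(w)$.

**Lemma 4.6** (Rearrangement)**.** *Let $t\ge64$. Suppose that:*

*(i) $\sigma^2_{w|A_j}\ge(1-t^{-1/2})\,\sigma^2_{w|A_{i(w)}}$ whenever $w=v_j\in W$;*

*(ii) $|\rho(u,w|A_i)|\le4t^{-1/2}$ for every $i$ and all distinct $u,w\in\{v_i\}\cup\{w'\in W:i(w')=i\}$.*

*Then the score is at least $t|W|/2000$.*

The lemma has no conditioning assumption. It also asks only for relative variance error $t^{-1/2}$, which the fitness test supplies, and still produces squared correlations of order $1/t$.

### 4.5. The splitting algorithm

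**Algorithm 1** $\mathrm{Split}(U,M)$. Every reading in Steps 1 and 2 is tested for flags. A flagged branch stays flagged.

1. **Screen.** For each power of two $p\le k$, choose $\lceil c_1(k/p)\log n\rceil$ nodes of $M$ independently and uniformly. Read each at the least level $t\ge8p\sqrt{\omega_U}\log(ek)$.

2. **Sort.** Read every $u\in M$ at the least level $t_u\ge36\omega_U$. Further samples at $u$ go into a buffer. When it holds $m(2t_u)$ samples, they become the new reading of $u$, and $t_u$ doubles.

   Nodes are placed one at a time, and $A$ is the set placed so far. At the start, and whenever $A=T\ne M$, choose $T$ minimal among $M$ and the flagged neighbourhoods that properly contain $A$. If a newly flagged branch has $A\subsetneq N(C)\subsetneq T$, set $T=N(C)$.

   To place the next node, set $F=T\setminus A$ and repeat:
   - Delete from $F$ all nodes that are outside $T$ or not fit at $A$. Then delete all losers of comparisons among the remaining nodes.
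   - If $|F|=1$, place that node and leave the loop.
   - If $F=\emptyset$ or the guard below fails, place all of $T\setminus A$ in any order and leave the loop.
   - Otherwise choose two members of $F$ and draw one sample at each.

3. **Probe.** Consider each prefix $A+v$ of the placement order, with last node $v$. Let $J$ be the set of nodes that are adjacent to all of $A+v$ and lie in unflagged branches with neighbourhood $A+v$. If $J\ne\emptyset$, take a reading $Y$ of $v$ at the least level $t\ge9\max_{j\in J}\rho(v,j|A)^{-2}$. Flag the branch of each $j\in J$ with $|\langle Y,y_{j|M}\rangle|>t^{-1/2}$.

4. **Refine.** Abort unless the flagged branches $C_1,\dots,C_g$ have distinct neighbourhoods $N_1\subsetneq\dots\subsetneq N_g$ that are prefixes of the placement order. Replace $U$ by these parts, in order:
   - the sets $C_j\cup(N_j\setminus N_{j-1})$ for $j=1,\dots,g$;
   - the single nodes of $M\setminus N_g$, in placement order;
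   - the unflagged branches.

**The guard:** Within a set $N_j\setminus N_{j-1}$ whose branch is flagged, Sort may place nodes in the wrong order. This does not affect the output, but it could waste samples. The guard allows sampling to continue only while the algorithm can exhibit a graph that justifies the cost.

A *period* is a maximal stretch of Step 2 during which $T$ is constant. Let $A^0$ be the value of $A$ when the current period began, and guess the node $v\in F$ that will be placed next. Call a sample *wasted* if it went to a node other than the one placed by its loop, using $v$ for the current loop. At least half of the samples are wasted.

Let $W_t$ be the set of nodes that received a wasted sample in this period while at level $t$. Index each by the position being filled at its first such sample. Compute the score of $W_t$ within $T\setminus A^0$, conditioning on $A^0$. The guard passes if, for some guess $v$, the score of every $W_t$ is at least $t|W_t|/2000$.

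A call is *clean* if $G^*$ respects the input partition, all readings are accurate, and Step 1 flags every heavy branch. Put $B_U=\gamma^{-2}(V^*(U)+\omega_U^2)\ell^2$.

**Proposition 4.7** (Correctness and cost of splitting)**.**

*(a) Every call uses $O(nB_U)$ samples. Unless it aborts, its output is respected by some member of $\mathcal G$.*

*(b) A clean call uses $O(B_U)$ samples and does not abort. Its output is respected by $G^*$.*

*(c) If $G^*$ respects the input, the call is clean with probability at least $1-1/(8n^3)$.*

Proofs for this section are in Appendix C.

## 5. From splitting to discovery

**Algorithm 2** $\mathrm{Search}$.

1. Start with the undirected components of the essential graph, in topological order.
2. Refine the partition to a stable one.
3. For each part $U$ with at least two nodes, take a centroid $M$ of a clique tree of $U$ and call $\mathrm{Split}(U,M)$. Abort if a call aborts.
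4. Repeat Steps 2 and 3 until all parts are single nodes. Return the resulting DAG.

**Proposition 5.1.** *Search either aborts or returns a member of $\mathcal G$. It returns $G^*$ with probability at least $7/8$, and it uses $O(\gamma^{-2}R\ell^3)$ samples in expectation.*

The algorithm of Theorem 2.3 makes independent attempts $i=1,2,\dots$ In attempt $i$, it runs Search and passes any returned graph $G$ to $\mathrm{Verify}(G,2^{-i}\alpha)$. It stops at the first acceptance. Proofs are in Appendix D.

## 6. Competing with the true graph

The benchmark $V^*$ may be attained far from $G^*$, so it is natural to ask for $V(G^*)$ in its place. In general this is impossible.

**Theorem 6.1.** *For every $r\ge12$ there is a Gaussian tree model on $2r+1$ nodes with $V^*=r$ and the following property. For every $\alpha$-correct algorithm, there is a $G^*\in\mathcal G$ with $V(G^*)=4$ on which $\mathbb E[\tau]\ge V^*/(224\gamma^2)$ when all $a_v=\gamma$.*

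So the $O(\log n)$ ratio between discovery and verification of the true graph does not survive finite samples. The example uses many weakly attached branches. When there are no branches, a guarantee in terms of the true graph is available.

**Theorem 6.2.** *Suppose every undirected component of the essential graph is complete. There is an algorithm that, with probability at least $1-\alpha$, returns $G^*$ after*
$$O\Big(\gamma^{-2}\big(V(G^*)+n\omega\big)\log\frac{n\log_2(2V(G^*))}{\alpha}\Big)$$
*samples. Its running time is polynomial in $n$ and the number of samples.*

This bound does not involve $\kappa$ or the edge strengths of any other DAG. Proofs are in Appendix E.

## 7. Conclusion

For every linear Gaussian observational distribution, discovery under shift interventions costs as much as the hardest verification problem in its equivalence class, up to logarithmic factors. Our results assume that $\Sigma$ is known, and the lower bounds measure shifts in units of the target's noise. We do not know whether the factor $\log\kappa$ is necessary, and we have not optimized the power of $\ell$.

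## Impact Statement

This work is theoretical. Its guarantees depend on linearity, causal sufficiency and a correct essential graph, and these should be examined before it is used to plan experiments.

## A. More Related Works

**Verification and Search:** Choo et al. (2022) characterize infinite-sample verification through covered edges. The closest result to ours is by Choo & Shiragur (2023), who study exact interventions with known node costs. They introduce the largest verification cost in the class as a benchmark and match it within $O(\log^2n)$. They also show that the true graph's cost is unattainable. Our benchmark, Lemma 4.1 and Theorem 6.1 follow their lead.

Their queries have fixed prices and reveal every incident edge. Here the price depends on an unknown conditioning set, and a node's own samples may not reveal its parents within the budget. Lemmas 4.4–4.6 address these differences.

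**Finite-Sample Discovery:** Greenewald et al. (2019) treat trees under a uniform effect bound, and Acharya et al. (2023) treat two variables. Elahi et al. (2024) give asymptotic guarantees for discrete models. Xu & Zhang (2026) treat linear Gaussian models with hard interventions and, unlike us, need no observational distribution. Their bounds match as the error rate vanishes, up to an instance-dependent factor.

**Techniques:** Recursion on clique trees and clique separators comes from Squires et al. (2020) and Choo et al. (2022). Our partition refinement is in the style of Wienöbst et al. (2021). Lemma 3.2 uses an argument of Chickering (1995). Separating search from verification follows Karnin (2016). The screening step is Levin's work investment strategy (see Goldreich, 2017). The Gram–Schmidt description of causal orders is standard; see Shahverdikondori et al. (2024) for an algorithmic use.

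## B. Deferred Proofs from Section 3

**Proof of Proposition 3.1.** Reversing a covered edge $u\to v$ gives another member of $\mathcal G$ (Chickering, 1995) and changes only $q_u$ and $q_v$. By (3), each has inner product $\sqrt{1-\rho^2}$ with its new value. One sample at either endpoint therefore has KL divergence $\gamma^2(1-\sqrt{1-\rho^2})\le\gamma^2\rho^2$.

For a sequential test with both errors at most $\alpha$, the divergences weighted by expected sample counts sum to at least $\log(1/(2.4\alpha))$ (Kaufmann et al., 2016, Lemma 1). This is at least $\frac13\log(1/\alpha)$. Writing $\tau_u$ for the number of samples at $u$, we get
$$\mathbb E[\tau_u+\tau_v]\ge\frac{\log(1/\alpha)}{3\gamma^2\rho^2}.$$
Sum over one maximizing edge for each nonzero term of $V(G)$. Each node is the tail of at most one such edge and the head of at most one. Hence the left sides sum to at most $2\mathbb E[\tau]$. □

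**Proof of Lemma 3.2.** Fix a topological order of $G$. Let $v$ be the first node with an incoming edge that is reversed in $G^*$, and let $u$ be the last tail of such an edge. All edges into nodes before $v$ agree in the two graphs. The graphs also have the same v-structures.

If $w\to u$ in $G$, then $w\to u\leftarrow v$ in $G^*$. This is not a v-structure of $G$, so $w$ and $v$ are adjacent. By acyclicity, $w\to v$ in $G$.

Conversely, let $w\to v$ in $G$ with $w\neq u$. Then $w$ and $u$ are adjacent, since $w\to v\leftarrow u$ is not a v-structure of $G^*$. If $u\to w$ in $G$, the choices of $u$ and $v$ give the cycle $u\to w\to v\to u$ in $G^*$. So $w\to u$.

Thus $u\to v$ is covered in $G$. With $S=\mathrm{pa}_G(u)$, every node of $S+v$ is a parent of $u$ in $G^*$. Hence $\langle q_u,y_{v|S}\rangle=0$. □

**Proof of Proposition 3.3.** Stage $h$ uses at most $9hV(G)/\gamma^2$ samples. Each average deviates from its mean by $\gamma|\rho|/2$ in a given direction with probability at most $e^{-h}$.

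There are at most $n$ covered edges, so $G^*$ is rejected with probability at most $n\sum_{j\ge0}(16n)^{-2^j}\le1/8$. The last stage has $h\le\max\{h_0,2\log(1/\beta)\}$, which gives the first cost bound.

By Lemma 3.2, a wrong graph passes stage $h$ with probability at most $e^{-h}\le1/16$. It is therefore accepted with probability at most $\beta$. Its expected cost is at most $\sum_j16^{-j}\cdot9\cdot2^jh_0V(G)/\gamma^2$. □

## C. Deferred Proofs from Section 4

We use the following standard results.

**Fact 1** (Blair & Peyton, 1993)**.** A graph has a moral orientation if and only if it is chordal. In a chordal graph, any ordered clique is the beginning of a topological order of some moral orientation. A connected chordal graph on at most $n$ nodes has at most $n$ maximal cliques. They can be arranged in a tree so that the cliques containing any given node form a subtree.

**Fact 2** (Lauritzen, 1996)**.** If a distribution factorizes over a moral DAG, separation in its skeleton implies conditional independence.

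Within a part, Fact 2 has two consequences. The spaces $\mathrm{span}\{x_j-\Pi_Mx_j:j\in C\}$ are orthogonal for different branches $C$. Also, $\Pi_Mx_j=\Pi_{N(C)}x_j$ for $j\in C$.

### C.1. Deferred Results from Section 4.1

**Proof of Lemma 4.1.** Split any disconnected part into its components. Suppose an earlier node $s$ is adjacent to some but not all of a part. Split that part into the neighbours of $s$, followed by the rest. In a respecting DAG, an edge $w\to u$ from a non-neighbour to a neighbour would form a v-structure $s\to u\leftarrow w$. This is impossible in $\mathcal G$, because $w-u$ is undirected in the essential graph. Fewer than $n$ splits lead to a stable partition.

Now consider any orientation that respects a stable partition. A v-structure cannot have one parent in the child's part and the other in an earlier part, since stability makes those parents adjacent. The v-structures with both parents in earlier parts are determined by the partition.

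A member of $\mathcal G$ has no v-structure inside a part, so the parts are chordal. Substituting other moral orientations preserves acyclicity and all v-structures, and so gives a member of $\mathcal G$. An edge covered within $U$ is covered in the whole DAG, with the same partial correlation. Choosing a maximizing orientation in each part gives $\sum_UV^*(U)\le V^*$. □

**Proof of Lemma 4.2.** Orient $M$ in the given order. For each branch $C$, use Fact 1 to orient $C\cup N(C)$ morally, starting with $N(C)$ and continuing with $j_i$ if $j_i\in C$. The union is a moral orientation of $U$. In it, all edges $v_i\to v_{i+1}$ and $v_i\to j_i$ are covered. This proves (a) and (b).

For (c), order a largest clique uniformly at random, and let $h_i=\mathbb E\log\sigma^2_{v_i|A_i}$. By (3) and the symmetry between $v_i$ and $v_{i+1}$,
$$\mathbb E\big[-\log(1-\rho(v_i,v_{i+1}|A_i)^2)\big]=h_i-h_{i+1}.$$
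Every conditional variance of $X_v$ lies between $1/(\Sigma^{-1})_{vv}$ and $\Sigma_{vv}$. Hence $h_1-h_{\omega_U}\le\log\kappa$, and some ordering has $\sum_i\rho(v_i,v_{i+1}|A_i)^2\le\log\kappa$. By (a) and Cauchy–Schwarz,
$$V^*(U)\ge\frac{(\omega_U-1)^2}{\log\kappa}\ge\frac{\omega_U^2}{4\log\kappa}.\qquad\square$$

### C.2. Deferred Results from Section 4.2

**Proof of Lemma 4.3.** Let $u\in N(C)$ have a parent in $C$, and let $v\neq u$ be the last node of $N(C)$. Suppose $v$ has no parent in $C$. Take a shortest path from $v$ through $C$ to a parent $j\in C$ of $u$. It is induced, so it has no collider. Its first edge points away from $v$, so all its edges do. Together with $j\to u\to v$ this gives a directed cycle, a contradiction.

Thus the last node $v$ of $N(C)$ has a parent $j\in C$ whenever $C$ is upstream. The parents of $v$ form a clique, so $j$ is adjacent to every earlier node of $M$. Hence $N(C)$ is the initial segment ending at $v$. It differs from $M$ because $M$ is maximal.

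No node has parents in two branches, so the neighbourhoods are distinct. If a node of $N_i$ had a parent in $C_j$ with $i<j$, the path argument would give the last node of $N_i$ a parent in $C_j$ as well as in $C_i$. This is impossible, and the remaining claims follow. □

**Proof of Lemma 4.4.** Let $e=(\Pi_M-\Pi_{A+v})q_v$. If $v$ has no parent outside $M$, then $e=0$. Otherwise its outside parents lie in one branch $C$, which is not heavy.

By (1), the vectors $\Pi_Mq_w$ for $w\in M$ after $v$ lie in the range of $\Pi_M-\Pi_{A+v}$. The matrix $(\langle q_w,x_{w'}\rangle)$ is triangular with nonzero diagonal, so they are independent and span that range. Therefore $e=\Pi_Mh$ for some $h=\sum_wc_wq_w$, summed over nodes after $v$.

Let $I$ be the set of these nodes that have a parent in $C$. Put $f=\sum_{w\in I}c_wo_w$ and $c^2=\sum_{w\in I}c_w^2$. Cauchy–Schwarz gives $\|f\|^2\le c^2/2$.

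By orthogonality of branches, $\|e\|^2=\sum_wc_w^2-\|\sum_wc_wo_w\|^2$ splits into one term for each branch and one for nodes without outside parents. Each term is nonnegative, because the $o_w$ are projections of orthonormal vectors. Hence
$$\|e\|^2\ge c^2-\|f\|^2\ge\|f\|^2.$$
Finally, $\langle h,q_v\rangle=0$, so
$$\|e\|^2=\langle\Pi_Mh,q_v\rangle=-\Big\langle\sum_wc_wo_w,\,o_v\Big\rangle=-\langle f,o_v\rangle\le\|e\|\,\|o_v\|.\qquad\square$$

### C.3. Deferred Results from Section 4.3

**Proof of Lemma 4.5.** (a) Let $\Pi=\Pi_{K\cup M}-\Pi_M$. If $u$ has no parent in the branch of $K\setminus M$, then $\Pi q_u=0$, so $D_\Pi\le\theta_t/4$. If $u$ has outside parents, choose $K\supseteq\mathrm{pa}(u)+u$, so that $\Pi q_u=o_u$. Then $D_\Pi\le\theta_t$ and (4) give $b_u^2\|o_u\|^2\le\frac53\theta_t$.

(b) Fitness and (4) give $\|(\Pi_M-\Pi_{A+u})q_u\|^2\le\frac{13}3\theta_t$. Since $\Pi_Aq_u=0$, adding the bound from (a) gives $1-\langle q_u,y_{u|A}\rangle^2\le6\theta_t$. Now use (2) and $t\ge36\omega_U$.

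(c) By (a), Lemma 4.4 and (4), the statistic is at most $\frac54\cdot\frac53\theta_t+\frac14\theta_t<3\theta_t$.

(d) Let $t_u\ge t_w$. If $w$ is earlier, then $\langle q_u,y_{w|A}\rangle=0$, and $w$ wins by (4).

Suppose $u$ is earlier. Write $y_{u|A}=\lambda_uq_u+e_u$ with $e_u\perp q_u$, and likewise for $w$. By (1), $\langle e_u,q_w\rangle=0$. Hence
$$\rho(u,w|A)=\lambda_u\langle q_u,y_{w|A}\rangle+\langle e_u,e_w\rangle.$$
By (b), $|\langle e_u,e_w\rangle|\le6\sqrt{\omega_U/(t_ut_w)}\le t_u^{-1/2}$. So $|\langle q_u,y_{w|A}\rangle|\ge3t_u^{-1/2}$, and $u$ wins by (4). □

### C.4. Deferred Results from Section 4.4

**Proof of Lemma 4.6.** Let $\varepsilon=t^{-1/2}\le1/8$, and let $p$ be the number of pairs. The pairs are disjoint. An unpaired $w\in W$ is the unique leftover of its index $i$, and $v_i$ is then paired. Hence $|W|\le4p$.

If $u$ was paired at index $i$, set $z_u=y_{u|A_i}$. If $u=v_i$ is unpaired, also set $z_u=y_{u|A_i}$. In either case all of $A_i$ precedes $u$ in both the old and the new ordering. So in each ordering, the vectors $z_u$ and the vectors $x_u$ have the same prefix spans.

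The Gram determinant of the $z_u$ is the product of their squared distances from the preceding span, in any ordering. In the old ordering, an unpaired node contributes $1$. A paired node contributes at least $1-\varepsilon$, by (i) or because it is $v_i$ itself. In the new ordering, write the factor of $u$ as $1-d_u$. Then
$$\sum_ud_u\le-\log\prod_u(1-d_u)\le-2p\log(1-\varepsilon)\le3p\varepsilon.$$
So at least $p/2$ pairs $(u,w)$ satisfy $d_u+d_w\le6\varepsilon$.

Fix such a pair, with index $i$ and preceding set $S\supseteq A_i$. We have $\|\Pi_Sz_u\|^2\le d_u$ and $\|\Pi_Sz_w\|^2\le d_w$. By (ii),
$$|\rho(u,w|S)|=\frac{|\langle z_u,z_w\rangle-\langle\Pi_Sz_u,\Pi_Sz_w\rangle|}{\sqrt{(1-\|\Pi_Sz_u\|^2)(1-\|\Pi_Sz_w\|^2)}}\le\frac{4\varepsilon+3\varepsilon}{\sqrt{1-6\varepsilon}}\le14\varepsilon.$$
The score is therefore at least $(p/2)\,t/196\ge t|W|/2000$. □

### C.5. Deferred Results from Section 4.5

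**Proof of Proposition 4.7(a).** Every level $t$ in the bounds below is $O(V^*+n^2)$, so $m(2t)=O(\gamma^{-2}t\ell)$.

The levels in Step 1 sum to $O(k\sqrt{\omega_U}\log^2(ek)\log n)=O(\omega_U^2\log n)$. The initial levels in Step 2 sum to $O(\omega_U^2)$. The levels in Step 3 sum to at most $18V^*(U)$, by Lemma 4.2(b). Together these readings cost $O(B_U)$.

A node receives at most $m(2t)$ samples while at level $t$. We will use the following bound. If integers $w_t$ satisfy $w_t\le\min\{k,2000V^*(U)/t\}$ for all powers of two $t$, then
$$2\sum_tw_t\,m(2t)=O\big(\gamma^{-2}V^*(U)\,\ell\log(2k)\big)=O(B_U).\tag{5}$$
Indeed, the levels below $V^*(U)/k$ form a geometric sum, and only $O(\log(2k))$ higher levels have $w_t\ne0$.

Consider the last successful guard check in a period. At most two samples follow it. By Lemma 4.2(a), each score is at most $V^*(U)$. So (5) applies with $w_t=|W_t|$, and the period costs $O(B_U)$. A period ends either with $A=T$ or with a newly flagged branch, so there are at most $2n$ periods.

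We also need a sharper bound for *completed* periods, meaning those that end with $A=T$. Their sets $T\setminus A^0$ are disjoint intervals of the placement order. For fixed $t$, rearrange all these intervals at once and apply Lemma 4.2(a). Their scores sum to at most $V^*(U)$. By (5), all completed periods *together* cost $O(B_U)$.

Finally, orient $U$ morally with $M$ first, in placement order. This orientation respects the output of Step 4. By Lemma 4.1 it extends to a member of $\mathcal G$, and this can be done in all parts simultaneously. □

**Proof of Proposition 4.7(b).** Let $C_j,N_j$ be as in Lemma 4.3. In Steps 1 and 2, only upstream branches are flagged, by Lemma 4.5(a).

*Step 2 is correct where it matters.* We claim that while $A\ne M$, there is a $j$ with $N_{j-1}\subseteq A\subsetneq N_j$ such that one of the following holds:

- $j\le g$ and $C_j$ is flagged;
- $j=g+1$ or $C_j$ is unflagged, and the nodes of $A\setminus N_{j-1}$ are the first nodes of $N_j\setminus N_{j-1}$, placed in true order.

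Call the second kind of state *exact*. We prove the claim by induction over time.

In a state of the first kind, $T=N_j$. The sampled nodes can flag only $C_j$. So the period is completed, and it ends with $A=N_j$. In particular, an exact state is preceded in its period only by exact states.

In an exact state, let $v$ be the first node of $M\setminus A$. It has no parent in a flagged branch, and hence none in a heavy branch. Its reading flags nothing. By Lemma 4.5(c,d), it is never deleted from $F$. It remains to show that the guard passes with the guess $v$.

We check the hypotheses of Lemma 4.6 for each $W_t$.

- For (i), a node $w\in W_t$ was fit at level $t$ when it entered $W_t$. Its predecessors in $M$ are among its parents, so Lemma 4.5(b) applies.
- For (ii), take two nodes of $W_t$ with the same index. Consider the moment the first of them entered $W_t$. Both were in $F$, because $F$ only shrinks within a loop. They were therefore not comparable, and one had level $t$. So their correlation is below $4t^{-1/2}$ in absolute value. The same argument applies to a node of $W_t$ and the true next node, which remains in $F$.

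Thus the guard passes. If the loop ends in an exact state, it places $v$. This proves the claim.

*Cost.* Consider all exact states of the call together. Let $W_t$ now be the set of nodes sampled at level $t$ in an exact state while not first in $M\setminus A$. Index each by its first such occasion. The same two checks show that Lemma 4.6 applies to the true order of $M$. With Lemma 4.2(a), this gives $|W_t|\le2000V^*(U)/t$.

By (5), exact states cost $O(B_U)$ in total. All other states lie in completed periods, which cost $O(B_U)$ in total.

*Step 3 finds the remaining branches.* If $v$ has no parent in the branch of $j$, then $\langle q_v,y_{j|M}\rangle=0$. So Step 3 flags only upstream branches.

Let $C$ be upstream and still unflagged after Step 2. By the claim, $N(C)=A+v$ is a prefix of the placement order, and $v$ is its true last node. Take a parent $j\in C$ of $v$. Then $j\in J$, by Lemma 4.3.

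Fact 2 gives $y_{j|M}=y_{j|A+v}$ and $\Pi_Mq_v=\Pi_{A+v}q_v$. Since $C$ is not heavy,
$$\langle q_v,y_{v|A}\rangle^2=1-\|o_v\|^2\ge\tfrac12.$$
Also $q_v\perp y_{j|A}$. By (3),
$$|\langle q_v,y_{j|M}\rangle|\ge|\rho(v,j|A)|/\sqrt2>2t^{-1/2}.$$
So $C$ is flagged.

The flagged branches are now exactly the upstream ones, and $M\setminus N_g$ was placed in true order. By Lemma 4.3, Step 4 does not abort and $G^*$ respects its output. □

**Proof of Proposition 4.7(c).** Let $x=(c_1/64)\log(n\log_2(2t))$, with $c_1$ large enough that $x\ge1$. Then $s^2\le1/(64tx)$.

For a fixed unit vector $y$, we have $\langle\zeta,y\rangle^2\le2xs^2\le1/(32t)$ except with probability $2e^{-x}$. We also use the bound $|\chi_d^2-d|\le2\sqrt{dx}+2x$, which fails with probability at most $2e^{-x}$ (Laurent & Massart, 2000). For a projection of rank $d\le\omega_U$, it gives $|\|\Pi\zeta\|^2-ds^2|\le\theta_t/16$.

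For $\mu=b_u\Pi q_u\neq0$, the cross term satisfies
$$2|\langle\mu,\zeta\rangle|\le\tfrac14\|\mu\|^2+4\langle\mu/\|\mu\|,\zeta\rangle^2.$$
So each inequality in (4) fails with probability at most $4(n\log_2(2t))^{-c_1/64}$.

Each reading has $O(n^2)$ such inequalities, all fixed before it is drawn. There are $O(c_1n\log n)$ readings at each level. For large $c_1$, summing over levels bounds the total failure probability by $1/(16n^3)$.

Now let $C$ be heavy, and sort its values $\|o_u\|^2$ as $z_1\ge z_2\ge\cdots$. Since $\sum_{i\le k}1/i\le\log(ek)$, some $i$ has $z_i>1/(2i\log(ek))$. Rounding $i$ down gives a power of two $p$ with $z_p>1/(4p\log(ek))$.

At the screening level for $p$, this exceeds $2\theta_t$. By Lemma 4.5(a), an accurate reading of any of these $p$ nodes flags $C$. The screen misses all of them with probability at most $n^{-c_1}$. A union bound over branches finishes the proof. □

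## D. Deferred Proofs from Section 5

**Proof of Proposition 5.1.** Suppose $U$ has $r$ maximal cliques. Each component of its clique tree without the centroid $M$ contains at most $r/2$ cliques.

The maximal cliques that meet a branch $C$ all lie in one such component. The clique of that component adjacent to $M$ contains $N(C)$. Hence every clique of $C\cup N(C)$ is contained in one of at most $r/2$ cliques. It follows that every induced subgraph of $C\cup N(C)$ has at most $r/2$ maximal cliques.

Each new part is a single node or lies in some $C\cup N(C)$. So there are at most $1+\log_2n$ rounds, and at most $2n^2$ calls. By Proposition 4.7(a), every partition is respected by some member of $\mathcal G$. By Lemmas 4.1 and 4.2(c), and since $\omega_U^2\le|U|\omega$, each round satisfies
$$\sum_U\big(V^*(U)+\omega_U^2\big)\le V^*+\min\{4V^*\log\kappa,\ n\omega\}\le4R.$$

With probability at least $1-1/(4n)\ge7/8$, all calls are clean. Search then returns $G^*$ using $O(\gamma^{-2}R\ell^3)$ samples. On the remaining event it uses $O(n\gamma^{-2}R\ell^3)$ samples. The bound on the expectation follows. □

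**Proof of Theorem 2.3.** A wrong graph is accepted with probability at most $\sum_i2^{-i}\alpha=\alpha$. Each attempt ends in acceptance with probability at least $(7/8)^2>1/2$. So attempt $i$ is reached with probability at most $2^{1-i}$.

By Propositions 3.3 and 5.1, the expected cost of attempt $i$ is
$$O\Big(\gamma^{-2}\big(R\ell^3+V^*\log n+V(G^*)(i+\log(1/\alpha))\big)\Big).$$
Summing over $i$ and using $V(G^*)\le V^*\le R$ gives the upper bound.

Each test and each guard check needs polynomially many projections. The algorithm never computes $V^*$. The lower bound is Proposition 3.1. □

## E. Deferred Proofs from Section 6

**Proof of Theorem 6.1.** Take a centre $c$ and $r$ paths $c-u_i-w_i$. All variances are one. The edges $c-u_i$ have correlation $r^{-1/2}$, and the edges $u_i-w_i$ have correlation $1/2$.

A member of $\mathcal G$ is a choice of root. Roots $c$ and $u_i$ give $V=r$, while the DAG $G_i$ rooted at $w_i$ has $V(G_i)=4$.

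Let $G_0$ be rooted at $c$. Experiments under $G_0$ and $G_i$ differ only at $c,u_i,w_i$. The divergence per sample is at most $\gamma^2/r$ at $c$, and at most $2\gamma^2$ at the other two nodes.

Run the algorithm under $G_0$ for at most $H=\lfloor r/(56\gamma^2)\rfloor$ samples. By averaging, some $i$ satisfies both of the following:

- the expected number of samples at $\{u_i,w_i\}$ is at most $3H/r$;
- the probability of returning $G_i$ is at most $3/r$.

For this $i$, the divergence between the truncated transcripts is at most $7\gamma^2H/r\le1/8$. By Pinsker's inequality, under $G_i$ the algorithm returns $G_i$ by time $H$ with probability at most $1/4+3/r\le1/2$. It eventually returns $G_i$ with probability at least $3/4$. Hence $\mathbb E[\tau]\ge(H+1)/4\ge r/(224\gamma^2)$. □

**Proof of Theorem 6.2.** All nodes of an undirected component have the same outside parents (Andersson et al., 1997). We condition on them and treat each component $U$ separately. Let $k=|U|$, and replace the logarithm in $m(t)$ by $\log(n\log_2(2t)/\alpha)$.

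*Algorithm.* Take an auxiliary reading $Y'_p=b_pq_p+\zeta'_p$ of each $p\in U$ at the least level of at least $4k$. Let $h_p$ be the unit vector along $\Pi_UY'_p$.

Keep separate readings $Y_u$, starting at level 1 and updated through buffers as in Sort. To place the node after $A$, start with $F=U\setminus A$. Delete $u$ whenever
$$|\langle(\Pi_U-\Pi_{A+u})Y_u,h_p\rangle|>t_u^{-1/2}\quad\text{for some }p.$$
While $|F|\ge2$, draw one sample at each of two members. Then place the survivor, or any remaining node if $F$ is empty.

*Concentration.* For an initial segment $A$ and $u\notin A$, let $e=(\Pi_U-\Pi_{A+u})q_u$. Use Gaussian tails and the union bound of Proposition 4.7(c), conditioning on the auxiliary readings for the last inequality below. With probability at least $1-\alpha$, for all components, all $A,u,p$ and all levels,
$$|\langle\zeta'_p,e\rangle|\le\frac{\|e\|}{2\sqrt k},\qquad\|\Pi_U\zeta'_p\|\le\frac12,\qquad|\langle\zeta_u,(\Pi_U-\Pi_{A+u})h_p\rangle|\le t_u^{-1/2}.$$
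We work on this event. The true next node has $e=0$, so it is never deleted.

*Other nodes are deleted quickly.* Any other $u\notin A$ has an immediate predecessor $u^-\notin A$. Let $\rho_u$ be the partial correlation of the covered edge $u^-\to u$.

We have $e=q_u-\lambda y_{u|A}$, where $\lambda=\langle q_u,y_{u|A}\rangle$. By (1) and (3),
$$\langle e,q_u\rangle=1-\lambda^2,\qquad|\langle e,q_{u^-}\rangle|=\frac{\lambda^2|\rho_u|}{\sqrt{1-\rho_u^2}}.$$
So $\eta=\max_p|\langle e,q_p\rangle|$ is at least $|\rho_u|/2$. Also $\eta\ge\|e\|/\sqrt k$, since the $q_p$ form an orthonormal basis of the range of $\Pi_U$. For the maximizing $p$,
$$|\langle e,h_p\rangle|\ge\frac{b_p-1/2}{b_p+1/2}\,\eta\ge\frac{|\rho_u|}6.$$
Therefore $u$ is deleted whenever $t_u>144\rho_u^{-2}$.

*Cost.* At least half of the samples in the loops go to a node that is not the true next node. Such a node $u$ is sampled only at levels up to $144\rho_u^{-2}$. Over all components, $\sum_u\rho_u^{-2}=V(G^*)$, and the initial levels sum to $O(n\omega)$. Summing the geometrically growing buffer sizes gives the stated bound. □
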